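# Leaders or nuclei: a sharp transition for quorum percolation in spatial cultures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quorum percolation in a culture on the lattice $\mathbb Z^d$. Each neuron receives input from the axons met by its random dendritic tree, and from enough near neighbors for a front to propagate. The in-degree $K$ satisfies $k\,\mathbb P(K\ge k)\to B$, as for the $k^{-2}$ law proposed for Leader neurons. We assume that the trees are thin, of dimension $D<d$ in the sense of one- and two-point bounds, and that the quorum satisfies $m>1+d/D$. This covers straight dendrites in the plane for every $m\ge4$. We prove that, as the initially firing fraction $f$ tends to zero, the mechanism of ignition changes at exactly $B=m-1$. Above this value Leaders drive the burst: activity grows exponentially with factor $B/(m-1)$ per step, and half the culture fires in a time of order $\log(1/f)$. Below it activity stalls, and the burst takes the nucleation time $f^{-m/d+o(1)}$. In a cubic dish of $N$ neurons the critical fraction jumps from order $N^{-D/d}$ to $N^{-1/m+o(1)}$. Thinness cannot be dropped. For space-filling dendrites, such as intervals in one dimension, a cascade across scales strictly lowers the exponent $m/d$.

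## I. INTRODUCTION

A culture of dissociated neurons is almost silent most of the time, and then fires as a whole. Two accounts of how such a burst starts have experimental support. In one, a few Leaders fire early and recruit the rest at an exponential rate (Eytan and Marom, 2006; Eckmann *et al.*, 2008). In the other, activity nucleates at a spot and crosses the dish as a front (Orlandi *et al.*, 2013).

Both can be discussed within quorum percolation, where a neuron fires once $m$ of its inputs have fired (Cohen *et al.*, 2010). Eckmann, Moses, Stetter, Tlusty and Zbinden (2010) identified Leaders with neurons of high in-degree. From a mean-field equation they deduced that exponential growth calls for a degree distribution $p_k\sim Bk^{-2}$, and they attributed this tail to rare, very long dendrites.

Their calculation takes place on a random graph. Its use for a planar culture rests on the argument of Tlusty and Eckmann (2009) that a metric network is effectively random while it is too small to contain a nucleus, with nuclei taking over beyond a crossover size. Two questions remain. Can Leaders drive the burst in an arbitrarily large network that really lies in space? And, as the 2010 paper asks, how much depends on the precise tail?

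The rigorous results we know of concern other regimes. Amini (2010) and Detering *et al.* (2015) treat directed random graphs with finite mean degree and no geometry. Bollobás *et al.* (2014) treat Galton–Watson trees, where the law $p_k=(m-1)/k(k-1)$ already appears as a borderline case. Candellero and Fountoulakis (2016) and Koch and Lengler (2016) treat undirected geometric networks with degree exponent between 2 and 3. There a hub also has many outputs, which a Leader does not. Falgas-Ravry and Sarkar (2021) treat geometric graphs without hubs. The effect of the connection range has been studied numerically by Gao *et al.* (2015) and Zhang *et al.* (2026).

In this paper we answer both questions for a lattice culture with dense short-range wiring and thin dendritic trees of dimension $D<d$. The precise assumptions are (A1)–(A4) below, together with $m>1+d/D$. With $\beta=B/(m-1)$, we prove the following as $f\to0$ or $N\to\infty$.

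| | $\beta>1$ | $\beta<1$ |
|---|---|---|
| Early activity | grows by a factor $\beta$ per step | stalls at $f/(1-\beta)$ |
| Time for half of $\mathbb Z^d$ to fire | $\sim\log(1/f)/\log\beta$ | $f^{-m/d+o(1)}$ |
| Critical $f$ for $N$ neurons | of order $N^{-D/d}$ | $N^{-1/m+o(1)}$ |

For $\beta>1$ there is thus no crossover to nucleation, however large the culture. For $\beta<1$ the mean-field equation predicts no burst at small $f$, whereas the culture does burst, with the same exponents as if it had no Leaders.

No tree approximation is available, since every neuron lies in many short loops and $m$ adjacent firing neurons eventually ignite everything. We instead compare the firing set with a set of independent sites of the mean-field density. The main step (Lemma 3) shows that at density $\lambda$ this comparison breaks down at a rate of at most $\lambda^{m-o(1)}$ per unit volume. This is the cost of placing a nucleus directly, so no indirect route to a nucleus has a better exponent. We end by showing that cheaper routes do exist when $D=d$.

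## II. METHODS

### A. Quorum percolation in a spatial culture

Neurons occupy the sites of $\mathbb Z^d$. We use the maximum norm and write $Q(x,s)=\{y:|y-x|\le s\}$.

Neuron $x$ has a dendrite $\omega_x$ and an axon $a_x$. These form two independent families of i.i.d. random variables. The dendrite determines a size $H_x\ge1$ and a finite *territory* $T_x=x+T(\omega_x)$ not containing $x$. Whether $y\in T_x$ is an input of $x$ is decided by a fixed function of $(y-x,\omega_x,a_y)$. The set of inputs is $S_x\subset T_x$. We abbreviate $H=H_0$, $T=T_0$ and $K=|S_0|$.

Except in Section III.D we assume
$$0<D<d,\qquad \kappa:=d-D,\qquad m>1+d/D,$$
and the following.

* **(A1) Degree tail.** $k\,\mathbb P(K\ge k)\to B\in[0,\infty)$.
* **(A2) Size.** $\mathbb P(H\ge h)\le C/h$, $\ |T|\le CH$, and $T\subset Q(0,CH^{1/D})$.
* **(A3) Thinness.** For $y\ne0$, $\ \mathbb P(y\in T\mid H)\le C|y|^{-\kappa}$ and $\mathbb E\big(|T\cap(T+y)|\;\big|\;H\big)\le CH|y|^{-\kappa}$.
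* **(A4) Local wiring.** $S_0\supset Q(0,r_0)\setminus\{0\}$ for an integer $r_0$ with $r_0^d\ge m$.

Throughout, $c$ and $C$ are positive constants that may depend on the model and on auxiliary parameters held fixed. Since $y\in T$ forces $H\ge c|y|^D$, we have
$$\mathbb P(y\in T)\le C|y|^{-d},\qquad \mathbb P\big(T\not\subset Q(0,s)\big)\le Cs^{-D}.\tag{1}$$

The dynamics runs in a dish $V\subset\mathbb Z^d$, which is the whole lattice unless we say otherwise. The initial set $A_0$ contains each site of $V$ independently with probability $f$, and
$$A_{t+1}=A_t\cup\{x\in V:|S_x\cap A_t|\ge m\}.$$
On the whole lattice we put $\Phi(t)=\mathbb P(0\in A_t)$ and define the *burst time* $t_*=\min\{t:\Phi(t)\ge1/2\}$.

A *nucleus* is a cube of side $r_0$ containing $m$ firing neurons. By (A4) it is entirely on one step later. It then grows by at least one layer per step, both in the lattice and in a cubic dish. If sites fire independently with probability $\lambda$, a cube of radius $s\ge r_0$ contains a nucleus with probability at least
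$$1-\exp(-c\lambda^ms^d).\tag{2}$$
This is the only use we make of (A4).

### B. Examples

The main example is a version of the axon–dendrite picture of Eckmann *et al.* (2010), with $d=2$ and $D=1$. The dendrite is a segment of random length $H$ and the axon is a segment of fixed length $l_{\rm ax}$. Both leave the cell in uniformly random directions. There is a link $y\to x$ if the axon of $y$ crosses the dendrite of $x$, or if $|y-x|\le r_0$.

The territory lies in a strip of bounded width around the dendrite. Each of the events $y\in T$ and $T\cap(T+y)\ne\emptyset$ confines the direction of the dendrite to an angle $O(1/|y|)$, which gives (A3). Buffon's formula, equidistribution and the law of large numbers give $K/H\to2l_{\rm ax}/\pi$ in probability as $H\to\infty$. So if $h\,\mathbb P(H\ge h)\to B_0$, all assumptions hold for $m\ge4$, with $B=2l_{\rm ax}B_0/\pi$.

For general $D<d$, one can take each $y$ with $r_0<|y|\le H^{1/D}$ as an input independently with probability $|y|^{-\kappa}$, and discard these inputs if there are more than $CH$ of them.

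### C. Collectivity and the critical amplitude

The mean-field equation is $\Phi(t+1)=f+(1-f)\Psi(\Phi(t))$, where $\Psi(\lambda)=\mathbb P(\mathrm{Bin}(K,\lambda)\ge m)$. Let $G$ be the index of the $m$-th success in independent trials of probability $\lambda$. Then $\Psi(\lambda)=\mathbb P(K\ge G)$ and
$$\mathbb E\frac1{G-1}=\frac1{m-1}\sum_{k\ge m}\binom{k-2}{m-2}\lambda^m(1-\lambda)^{k-m}=\frac{\lambda}{m-1}.$$
Since $\mathbb P(G\le k)=O(\lambda^m)$ for fixed $k$, (A1) gives
$$\Psi(\lambda)=(\beta+o(1))\lambda\quad(\lambda\to0),\qquad \beta=\frac B{m-1}.\tag{3}$$

### D. Trading dendrites for random thresholds

Let $\mathbb P_x$ denote the average over the dendrite of $x$ alone, and set
$$\Lambda_x(A)=\mathbb P_x(|S_x\cap A|\ge m).$$
This is increasing in $A$, and involves only the axons of the sites of $A$. Give every site an independent *label* $u_x$, uniform in $[0,1]$, and put $\Pi_\lambda=\{x:u_x<\lambda\}$. The following representation goes back to Sellke (1983) and Kempe *et al.* (2003).

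**Lemma 1.** *Given the axons, $(A_t)$ has the same law as the process*
$$A_0=\Pi_f\cap V,\qquad A_{t+1}=\{x\in V:u_x<f+(1-f)\Lambda_x(A_t)\}.\tag{4}$$

*Proof.* Let $V$ be finite and prescribe an increasing sequence $A_0,\dots,A_t$. Either process follows this sequence exactly when every site, presented with the sequence, first responds at the prescribed time. The responses of different sites are independent. In both processes, $x$ responds at time $0$ with probability $f$, and by time $s+1$ with probability $f+(1-f)\Lambda_x(A_s)$. So the laws agree. For infinite $V$, both processes are increasing limits of those in finite dishes. ∎

Until Section III.D we work with (4). Note that $\mathbb E\Lambda_x(\Pi_\lambda)=\Psi(\lambda)$ exactly, whatever the geometry.

### E. Validity of the mean-field step

#### 1. Scales and concentration

Fix $\varepsilon>0$. To a small density $\lambda$ we associate
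$$\ell=\log(1/\lambda),\qquad r=(\ell^2/\lambda)^{1/d},\qquad \rho=\ell r,\qquad R=C_\varepsilon\lambda^{-1/D}.$$
By (1) we can choose $C_\varepsilon$ so that $\mathbb P(T\not\subset Q(0,R))\le\varepsilon\lambda$. The lengths $r$ and $\rho$ slightly exceed the spacing of $\Pi_\lambda$, while $R$ is the reach of the Leaders that matter at this density. Since $D<d$, we have $r\ll\rho\ll R$. The *far field* of a site $y$ is
$$\Pi^y=\big(\Pi_\lambda\cap Q(y,R)\big)\setminus Q(y,r).$$

Let $F$ be a function of $\Pi^y$ and of the axons of its sites. Suppose that adding a site $w$, with any axon, changes $F$ by at most $C|w-y|^{-d}$. By (1), $\Lambda_y(\Pi^y)$ is such a function. Then
$$\mathbb P\big(|F-\mathbb EF|\ge\varepsilon\lambda/2\big)\le2e^{-c\ell^2}.\tag{5}$$
To see this, reveal the sites one at a time. The resulting martingale has increments at most $\alpha=Cr^{-d}$ and total conditional variance at most $v=C\lambda\sum_{|w|>r}|w|^{-2d}\le C\lambda r^{-d}$. The inequality of Freedman (1975) bounds the probability of a deviation $z$ by $2\exp(-z^2/(2v+2\alpha z))$, and $\lambda r^d=\ell^2$.

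We also need to know that a quorum seldom uses nearby sites. By (A3), $\mathbb E(|T\cap Q(0,s)|\mid H)\le Cs^D$. Conditioning on $H$ and using (A2) gives
$$\mathbb P\big(|T\cap\Pi_\lambda|\ge2,\ T\cap\Pi_\lambda\cap Q(0,s)\ne\emptyset\big)\le C\,\mathbb E\min\{(\lambda H)^2,\lambda s^D\}\le C\lambda(\lambda s^D)^{1/2}.\tag{6}$$

#### 2. The step from below

Call $y$ *$\lambda$-weak* if $\Lambda_y(\Pi^y)<(\beta-3\varepsilon)\lambda$.

**Lemma 2.** *For small $\lambda$, a site is $\lambda$-weak with probability at most $2e^{-c\ell^2}$.*

*Proof.* By (3) and (6), and since $\lambda r^D\to0$,
$$\mathbb E\Lambda_y(\Pi^y)\ge\Psi(\lambda)-\varepsilon\lambda-C\lambda(\lambda r^D)^{1/2}\ge(\beta-2\varepsilon)\lambda .$$
Now apply (5). ∎

#### 3. The step from above

The opposite bound is harder, because a few firing neurons in a favorable arrangement raise $\Lambda_y$ far above its mean. We therefore tolerate a bounded number of exceptions. Given an integer $M$, call $x$ *$\lambda$-hot at time $t$* if
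$$|(A_t\setminus\Pi_\lambda)\cap Q(x,\rho(\lambda))|>M.$$
A $\lambda$-hot site stays hot at later times, and is $\mu$-hot for every $\mu\le\lambda$. At time $0$ no site is $\lambda$-hot if $\lambda\ge f$. On the whole lattice, averaging over $Q(0,\rho)$ gives
$$\Phi(t)\le\lambda+M\rho^{-d}+\mathbb P(0\text{ is $\lambda$-hot at time }t),\qquad M\rho^{-d}=o(\lambda).\tag{7}$$

**Lemma 3.** *Fix $b,\varepsilon>0$ and $\eta\in(0,1)$. There is an $M$ with the following property. Let $\lambda$ be small, let $f\le\lambda$, and suppose that*
$$\mathbb E\Lambda_y(\Pi_\lambda\cap V)\le(b-3\varepsilon)\lambda\quad\text{for all }y\in V.\tag{8}$$
*Put $\lambda^+=\max\{\lambda,f+b\lambda\}$ and $\lambda'=\lambda^+-\lambda^{1+\eta}$. Then certain sites can be declared $\lambda$-bad, in such a way that:*

*(i) whether $x$ is $\lambda$-bad depends only on the labels and axons in $Q(x,2R)$;*

*(ii) a cube of radius $s\ge\rho$ contains a $\lambda$-bad site with probability at most $s^d\lambda^{m-\eta}$;*

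*(iii) if $x$ is $\lambda'$-hot at time $t+1$ and is not $\lambda$-bad, then some site of $Q(x,2R)$ is $\lambda$-hot at time $t$.*

By (3), condition (8) always holds with $b=\beta+4\varepsilon$.

*Proof.* Let $n$ be a large integer, chosen below, and let $M=2n$ and $\sigma=\ell^{5/\kappa}$. The influence of nearby firing sites will be bounded by the deterministic increasing set function
$$\Gamma_y(Z)=\mathbb P_y\big(|T_y\cap Z\cap Q(y,r)|\ge m\big)+\lambda\ell^3\,\mathbf 1\{Z\cap Q(y,\sigma)\ne\emptyset\}.$$
It depends only on $Z\cap Q(y,r)$.

*Step 1: definition of bad sites.* Cut the lattice into blocks of side $\lceil\rho\rceil$. For a given block let $W$ be the set of sites within distance $4\rho$ of it, and let $Z_0=\Pi_{\lambda^+}\cap W$. Note that $|W|\le C\ell^{d+2}/\lambda$. All sites of the block are bad unless the following three conditions hold.

(a) Every cube of radius $r$ centered within distance $R$ of $W$ has at most $\ell^3$ points of $\Pi_\lambda$. Moreover $|Z_0|\le\ell^{d+3}$ and $|Z_0\setminus\Pi_{\lambda'}|<n$.

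(b) For every $y\in W\cap V$ and every $Y\subset Q(y,r)$ with $|Y|\le M$, the set $Z=\big((Y\cup\Pi_\lambda)\cap Q(y,r)\big)\setminus Q(y,\sigma)$ satisfies
$$\Lambda_y(\Pi^y\cap V)+\mathbb P_y(T_y\text{ meets both $Z$ and }\Pi^y)\le(b-2\varepsilon)\lambda .$$

(c) There is no *cascade* of length $n$. A cascade is a sequence of distinct sites $y_1,y_2,\dots$ of $W\setminus Z_0$ such that
$$u_{y_i}<\lambda^++\Gamma_{y_i}(Z_{i-1}),\qquad Z_i=Z_{i-1}\cup\{y_i\}.$$

Property (i) holds because $\rho\ll R$.

*Step 2: proof of (iii).* Suppose that $x$ is not bad and that no site of $Q(x,2R)$ is $\lambda$-hot at time $t$. Put $X=A_t\setminus\Pi_\lambda$. We first claim that
$$\Lambda_y(A_s)\le b\lambda+\Gamma_y(A_s)\qquad(y\in W\cap V,\ s\le t).\tag{9}$$

Consider a set with at most $g$ points in each cube of radius $r$ centered in $Q(y,R)$. Summing (1) over dyadic shells shows that $T_y$ meets this set inside $Q(y,R)\setminus Q(y,r)$ with probability at most
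$$Cg\,\ell\, r^{-d}=Cg\lambda/\ell.\tag{10}$$
Now if $|S_y\cap A_s|\ge m$, one of five events occurs:

1. $T_y\not\subset Q(y,R)$;
2. $T_y$ meets $X$ inside $Q(y,R)\setminus Q(y,r)$;
3. $T_y$ contains $m$ points of $A_s\cap Q(y,r)$;
4. $S_y$ contains $m$ points of $\Pi^y\cap V$;
5. $T_y$ meets both $A_s\cap Q(y,r)$ and $\Pi^y$.

The first has probability at most $\varepsilon\lambda$. So does the second, by (10) with $g=M$. The third gives the first term of $\Gamma_y(A_s)$.

If $A_s$ misses $Q(y,\sigma)$, the last two together have probability at most $(b-2\varepsilon)\lambda$, by (b) with $Y=X\cap Q(y,r)$. Otherwise the fourth still obeys this bound, and the fifth has probability at most $\lambda\ell^3$, by (10) with $g=\ell^3$. This proves (9).

For $y\in A_{t+1}\setminus\Pi_{\lambda^+}$, call a site a *parent* of $y$ if it lies in $Q(y,r)\setminus\Pi_{\lambda^+}$ and fired strictly before $y$. Parents belong to $X$. If $y\in Q(x,3\rho)$, a line of $M+1$ successive ancestors of $y$ would lie in $Q(y,(M+1)r)\subset Q(y,\rho)$, and would make $y$ $\lambda$-hot at time $t$. So all ancestors of $y$ are within distance $Mr$ of it, and their $r$-neighborhoods lie in $W$.

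List the sites of $(A_{t+1}\setminus\Pi_{\lambda^+})\cap Q(x,3\rho)$ and all their ancestors in order of firing, as $y_1,y_2,\dots$. If $y_i$ fired at time $s+1$, then $A_s\cap Q(y_i,r)\subset Z_{i-1}$. By (4) and (9) the list is a cascade, so it has fewer than $n$ terms. By the last part of (a), fewer than $M$ sites of $A_{t+1}\setminus\Pi_{\lambda'}$ lie in $Q(x,3\rho)$. Since $\rho(\lambda')\le3\rho$, the site $x$ is not $\lambda'$-hot at time $t+1$.

*Step 3: failure of (a) or (b).* By Chernoff's bound, the first two parts of (a) fail with probability at most $e^{-c\ell^2}$. The third fails with probability at most $(|W|\lambda^{1+\eta})^n$, which is below $\lambda^m$ if $n$ is large.

For (b), condition on the labels in $Q(y,r)$ and suppose that this cube has at most $\ell^3$ points of $\Pi_\lambda$. Given the dendrite, $\Pi^y$ meets $T_y$ with probability at most $\min\{1,C\lambda H_y\}$. By (A2) and (A3), the second term in (b) therefore has mean at most
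$$C|Z|\sigma^{-\kappa}\,\mathbb E\min\{1,C\lambda H\}\le C\ell^3\,\ell^{-5}\,\lambda\ell=o(\lambda).$$
The mean of the first term is bounded by (8). We apply (5) to their sum and take a union bound over the at most $\lambda^{-C}$ choices of $y$ and $Y$. Altogether, (a) or (b) fails with probability at most $2\lambda^m$.

*Step 4: failure of (c).* Condition on $Z_0$, with $|Z_0|\le\ell^{d+3}$. The other labels in $W$ are independent and uniform in $[\lambda^+,1]$. A cascade of length $n$ therefore exists with probability at most
$$2^n\sum_{y_1,\dots,y_n}\prod_{i=1}^n\Gamma_{y_i}(Z_{i-1}).\tag{11}$$
We bound this sum with two estimates, valid for all $Z$ with $|Z|\le2\ell^{d+3}$.

The first says that a scattered set has few offspring. If $1\le\delta\le r$ and every $m$-subset of $Z$ has diameter at least $\delta$, then
$$\sum_y\Gamma_y(Z)\le\ell^C\delta^{-\kappa}.\tag{12}$$
Indeed, there are at most $\ell^C$ such subsets, and each contains points $z,z'$ with $|z-z'|\ge\delta$. By (A2) and (A3),
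$$\sum_{y\in Q(z,r)}\mathbb P_y(z,z'\in T_y)\le\mathbb E\big(|T\cap(T+z-z')|;\,H\le\lambda^{-3}\big)+Cr^d\lambda^3\le C\ell\,\delta^{-\kappa}.$$
The second term of $\Gamma_y$ contributes at most $\ell^C\lambda\le\ell^Cr^{-\kappa}$. Note that (12) always applies with $\delta=1$.

The second estimate says that a set cannot contract cheaply. Write $\langle z\rangle=\max\{1,|z|\}$ and fix a site $v$. Let $\delta_1\le\dots\le\delta_m$ be the $m$ smallest entries in the list formed by the numbers $\langle z-v\rangle$, $z\in Z$, together with $m$ copies of $r$. Define the potential
$$U_v(Z)=(\delta_1\cdots\delta_m)^{-d}.$$
We claim that
$$\sum_{y\notin Z}\Gamma_y(Z)\,U_v(Z\cup\{y\})\le\ell^C\,U_v(Z).\tag{13}$$

Adding $y$ multiplies $U_v$ by $\max\{1,\delta_m/\langle y-v\rangle\}^d$. For $\langle y-v\rangle\ge\delta_m/2$ this factor is at most $2^d$, and we use (12) with $\delta=1$.

For $\langle y-v\rangle<\delta_m/2$, any $m$ points of $Z$ include one at distance at least $\delta_m/2$ from $y$. By (1), and since $\lambda=\ell^2r^{-d}\le\ell^2\delta_m^{-d}$, this gives $\Gamma_y(Z)\le\ell^C\delta_m^{-d}$. These $y$ therefore contribute at most $\ell^CU_v(Z)\sum_{y\in Q(v,r)}\langle y-v\rangle^{-d}$. The last sum is $O(\ell)$, which proves (13).

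To estimate the initial potential, sum over the number $j$ of the $\delta_i$ that come from points of $Z_0$. Without conditioning on $Z_0$, we get
$$\mathbb EU_v(Z_0)\le\sum_{j=0}^mr^{-d(m-j)}\Big(\lambda^+\sum_{z\in Q(v,r)}\langle z-v\rangle^{-d}\Big)^j\le\ell^C\lambda^m.\tag{14}$$

Now put $\Delta=\lambda^{-\eta/(2dm)}\le r$ and split (11) in two. The sequences for which every $m$-subset of $Z_n$ has diameter at least $\Delta$ contribute at most $(\ell^C\Delta^{-\kappa})^n$, by (12). This is below $\lambda^m$ if $n$ is large.

For every other sequence, some $v\in W$ has $U_v(Z_n)\ge\Delta^{-dm}=\lambda^{\eta/2}$. By $n$ applications of (13), these sequences contribute at most $\ell^C\lambda^{-\eta/2}\sum_{v\in W}U_v(Z_0)$.

By (14) and Step 3, a block is thus bad with probability at most $\rho^d\ell^C\lambda^{m-\eta/2}$. A cube of radius $s\ge\rho$ meets at most $C(s/\rho)^d$ blocks, and (ii) follows. ∎

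## III. RESULTS

### A. Above the critical amplitude, Leaders drive the burst

**Theorem 1.** *Assume (A1)–(A4), $0<D<d$, $m>1+d/D$ and $\beta>1$.*

*(a) For every $\varepsilon\in(0,\beta-1)$ there is a $\lambda_\varepsilon>0$ such that*
$$(1-\varepsilon)f\sum_{s=0}^t(\beta-\varepsilon)^s\le\Phi(t)\le(1+\varepsilon)f\sum_{s=0}^t(\beta+\varepsilon)^s$$
*whenever the right-hand side is at most $\lambda_\varepsilon$.*

*(b) As $f\to0$, $\ t_*\sim\log(1/f)/\log\beta$.*

*(c) Fix $0<\gamma<1$, let $k=f^{-\gamma}$, and condition on $k\le K<2k$. Then the firing time $\tau$ of the origin satisfies $\tau/t_*\to1-\gamma$ in probability as $f\to0$.*

*Proof.* (a) We prove the bounds with $4\varepsilon$ in place of $\varepsilon$. Both use the sequence
$$\lambda_0=f,\qquad\lambda_{s+1}=f+b\lambda_s,$$
with some $b>1$ and with $\lambda_t$ small. The radii $R_s=R(\lambda_s)$ decrease geometrically, so $\sum_{i\ge s}R_i\le CR_s$.

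For the upper bound take $b=\beta+4\varepsilon$, so that $\lambda_s^+=\lambda_{s+1}$. Suppose that the origin is $\lambda_t$-hot at time $t$, and apply Lemma 3(iii) repeatedly, going backward in time. No site is hot at time $0$. So for some $s<t$ we meet a $\lambda_s$-bad site within distance $CR_s$ of the origin. This has probability at most
$$\sum_{s<t}CR_s^d\lambda_s^{m-\eta}\le C\lambda_t^{m-d/D-\eta}=o(\lambda_t),$$
provided $\eta<m-1-d/D$. By (7), $\Phi(t)\le(1+o(1))\lambda_t$.

For the lower bound take $b=\beta-4\varepsilon$. Let $y\in\Pi_{\lambda_{s+1}}$. If $y$ is not $\lambda_s$-weak and $\Pi_{\lambda_s}\cap Q(y,R_s)\subset A_s$, then $y\in A_{s+1}$ by (4). Since $A_0=\Pi_{\lambda_0}$, every site of $\Pi_{\lambda_t}\setminus A_t$ is within distance $CR_s$ of a $\lambda_s$-weak site, for some $s<t$. By Lemma 2,
$$\mathbb P(y\in\Pi_{\lambda_t}\setminus A_t)\le\sum_{s<t}CR_s^d\,e^{-c\log^2\lambda_s}\le\lambda_t^{2m}.\tag{15}$$
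Hence $\Phi(t)\ge(1-o(1))\lambda_t$.

(b) The lower bound on $t_*$ follows from (a). For the upper bound keep $b=\beta-4\varepsilon$. Let $t$ be the last time at which $\lambda=\lambda_t$ is below a small constant. Then $t=\log(1/f)/\log b+O(1)$, and $\lambda$ is bounded below independently of $f$.

Take $s=C\lambda^{-m/d}$. By (2), $\Pi_\lambda$ has a nucleus in $Q(0,s)$ with probability at least $0.9$. By (15), $\Pi_\lambda\cap Q(0,s)\subset A_t$ with probability at least $1-C\lambda^m\ge0.9$. So $t_*\le t+s+2$, and we let $\varepsilon\to0$.

(c) Until the origin fires, the process coincides with the process $A^\circ$ in the dish $\mathbb Z^d\setminus\{0\}$. We realize $A^\circ$ by (4), independently of $\omega_0$. Unless the origin fires initially,
$$\tau=1+\min\{t:|S_0\cap A_t^\circ|\ge m\}.$$
We have $\mathbb P(y\in A_t^\circ)\le\Phi(t)$. The bound (15) also holds for $A^\circ$ and $y\ne0$, because deleting one site of a far field changes $\Lambda_y$ by at most $Cr^{-d}=o(\lambda)$.

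The event $\mathcal K=\{k\le K<2k\}$ has probability at least $c/k$ and forces $H\ge ck$. Let $Y$ be a random set, independent of $\omega_0$, with $\mathbb P(y\in Y)\le q$ for all $y$. Splitting at $H=k\log k$ gives
$$\mathbb P(T\cap Y\ne\emptyset\mid\mathcal K)\le C/\log k+Cqk\log k.\tag{16}$$

Let $\theta>0$ be small and $t=\lfloor(1-\gamma-\theta)\log(1/f)/\log\beta\rfloor$. By (a), $\Phi(t)\le f^{\gamma+\theta/2}$. Then (16) with $Y=A_t^\circ$ shows that $\tau>t$ with conditional probability tending to one.

Conversely, take $b=\beta-4\varepsilon$ and let $t$ be the first time with $\lambda_t\ge(\log k)/k$. With conditional probability tending to one, $S_0$ contains $m$ sites of $\Pi_{\lambda_t}$, and by (15) and (16) they all lie in $A_t^\circ$. Then $\tau\le t+1\le(1-\gamma+o(1))\log(1/f)/\log b$. ∎

### B. Below the critical amplitude, the culture waits for a nucleus

**Theorem 2.** *Assume (A1)–(A4), $0<D<d$, $m>1+d/D$ and $\beta<1$. For every $\varepsilon>0$ there is a $t_0$ such that, for small $f$ and $t_0\le t\le f^{-m/d}$,*
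$$\max\Big\{\frac{(1-\varepsilon)f}{1-\beta},\ cf^mt^d\Big\}\le\Phi(t)\le\frac{(1+\varepsilon)f}{1-\beta}+f^{m-\varepsilon}t^d .$$
*Moreover $t_*=f^{-m/d+o(1)}$ as $f\to0$.*

The term $f^mt^d$ describes nuclei of density $f^m$ growing at constant speed. The upper bound says that the long dendrites improve neither factor by a power of $f$.

*Proof.* By (2), $\Phi(t)\ge1-\exp(-cf^mt^d)$ for $t>r_0$. This gives one lower bound, and also $t_*\le Cf^{-m/d}$. The other lower bound is trivial if $\beta=0$. If $\beta>0$, the proof of (15) applies for any fixed number $t_0$ of steps with $b=\beta-4\varepsilon>0$. It gives $\Phi(t_0)\ge(1-o(1))f\sum_{s\le t_0}b^s$, which suffices after renaming $\varepsilon$.

For the upper bound take $b=\beta+4\varepsilon<1$, and $\eta$ small enough that $(d+2)\eta<m-1-d/D$. We trace a hot site back to its cause, and show that the cause cannot be far away.

*Step 1: levels.* Put $\mu_{-1}=\mu_0=f/(1-b)$ and $\mu_j=2^j\mu_0$ for $1\le j\le J$, where $J$ is the largest index with $\mu_J\le f^\eta$. Put $L_j=C\mu_j^{-\eta-1/D}$.

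For $\lambda\ge\mu_0$ we have $\lambda^+=\lambda$, and so $\lambda'=\lambda-\lambda^{1+\eta}$. For $j\ge1$, at most $C\mu_j^{-\eta}$ applications of the map $\lambda\mapsto\lambda'$ lead from $\mu_j$ to a value at most $\mu_{j-1}$. Call $x$ *$j$-blocked* if $Q(x,L_j)$ contains a $\lambda$-bad site for one of the values $\lambda$ to which the map was applied. Call $x$ *$0$-blocked* if it is $\mu_0$-bad.

Hot sites stay hot, so we can apply Lemma 3(iii) at these densities one after another without changing $t$. For $0\le j\le J$ this gives:

(★) If $x$ is $\mu_{j-1}$-hot at time $t+1$ and is not $j$-blocked, then some site of $Q(x,L_j)$ is $\mu_j$-hot at time $t$.

Whether $x$ is $j$-blocked is determined inside $Q(x,2L_j)$. For $s\ge L_j$,
$$\mathbb P(\text{a given cube of radius $s$ contains a $j$-blocked site})\le Cs^d\mu_j^{m-2\eta}.\tag{17}$$

*Step 2: the backward walk.* Suppose that the origin is $\mu_0$-hot at time $t$, and start a walk there at level $0$. From a $\mu_i$-hot site at level $i$, choose the largest $j\le\min\{i+1,J\}$ for which the site is not $j$-blocked. By (★), move one unit back in time to a $\mu_j$-hot site, which has level $j$. No site is hot at time $0$. So within $t$ moves no $j$ is available, and the walk ends at a $0$-blocked site.

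Call a move a *climb* if $j=i+1$. Any other move either has $j=J$ or starts at a $(j+1)$-blocked site. Merge each move that is not a climb with the climbs that directly follow it. Since the $L_j$ decrease geometrically, the walk now consists of:

* an initial piece of length at most $CL_0$;
* at most $t$ jumps of length at most $L_J$;
* jumps of *type* $j\in\{1,\dots,J\}$, which start at a $j$-blocked site and have length at most $CL_j$.

*Step 3: blocked sites are sparse.* Cut the lattice into *$j$-cells* of side $\lceil L_j\rceil$, and call a $j$-cell blocked if it contains a $j$-blocked site. By (17) this has probability at most
$$C\mu_j^{m-d/D-(d+2)\eta}\le\mu_j\le f^\eta .$$
Cells at mutual distances greater than $4L_j$ are independent.

Put $\theta=\eta/(2d)$. A cube of radius $f^{-\theta}L_j$ meets at most $Cf^{-\eta/2}$ of the $j$-cells. So it meets $n_1$ blocked ones at such mutual distances with probability at most $(Cf^{\eta/2})^{n_1}$. The walk stays in $Q(0,tL_0)$, whose volume is at most a power of $1/f$. We choose $n_1$ large and take a union bound. Outside an event of probability $f^m$, for every $j$, each cube of radius $f^{-\theta}L_j$ centered in $Q(0,tL_0)$ meets at most $C$ blocked $j$-cells.

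*Step 4: the walk is short.* We use a path count of the kind familiar from greedy lattice animals (Cox *et al.*, 1993). Scan the walk from its start. Suppose that a jump of type $j$ starts in the same $j$-cell as some later jump of type $j$. Replace everything from the first jump through the last such jump by a single jump of type $j$, and continue from its end. The new jump still has length $O(L_j)$. Afterwards the jumps of each type $j$ start in distinct blocked $j$-cells.

Let $\mathcal L$ be the total length of the new walk. Its vertices are covered by at most $1+\mathcal Lf^\theta/L_j$ cubes of radius $f^{-\theta}L_j$ centered on it. By Step 3 it has at most $C(1+\mathcal Lf^\theta/L_j)$ jumps of type $j$. Therefore
$$\mathcal L\le CL_0+tL_J+C\sum_{j=1}^J\big(L_j+f^\theta\mathcal L\big).$$
Since $Jf^\theta\to0$, we get $\mathcal L\le C(L_0+tL_J)$.

The walk ends at a $0$-blocked site, and $L_J\le Cf^{-\eta(\eta+1/D)}$. So (17) gives
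$$\mathbb P(0\text{ is $\mu_0$-hot at time }t)\le f^m+C(L_0+tL_J)^df^{m-2\eta}\le o(f)+t^df^{m-C'\eta},$$
where $C'$ depends only on $d$ and $D$. Insert this into (7) with $\lambda=\mu_0$. Since $\varepsilon$ and $\eta$ are arbitrarily small, this proves the upper bound on $\Phi$, and with it $t_*\ge f^{-m/d+o(1)}$. ∎

### C. Dependence on the size of the culture

Now let the dish be a cube of side $L$, with $N=L^d$ neurons. We say that the culture *bursts* if every neuron eventually fires, and that it *stays quiet* if only $o(N)$ do.

**Theorem 3.** *Assume (A1)–(A4), $0<D<d$ and $m>1+d/D$. The following hold with probability tending to one as $N\to\infty$.*

*(a) If $\beta>1$, there are constants $c,C$ such that the culture bursts for $f\ge CN^{-D/d}$ and stays quiet for $f\le cN^{-D/d}$.*

*(b) If $\beta<1$, it bursts when $Nf^m\to\infty$, and for each $\varepsilon>0$ it stays quiet for $f\le N^{-1/m-\varepsilon}$.*

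*Proof.* By monotonicity it suffices to treat the extreme values of $f$.

*Bursts.* In case (b) use (2). In case (a) use the sequence $\lambda_s$ of (15), stopped at the first $t$ with $\lambda_t\ge N^{-1/(2m)}$. By Lemma 2, with probability tending to one, the dish has no $\lambda_s$-weak site for any $s<t$.

For $f=CL^{-D}$ with $C$ large we have $\sum_sR_s<L/4$. The induction leading to (15), started from a site at distance at least $L/4$ from the boundary, then never leaves the dish. So $A_t$ contains all such sites of $\Pi_{\lambda_t}$. By (2) these include a nucleus, which fills the dish.

*Quiet cultures.* We apply Lemma 3 at a single density $\lambda$ with $\lambda^+=\lambda$.

In case (b) we may take $\varepsilon$ small. Fix $b\in(\beta,1)$ and put $\lambda=f/(1-b)$. Then (8) holds by (3), when the parameter $\varepsilon$ of the lemma is small enough.

In case (a) take $\lambda=2f$ and $b=1/2$, with parameter $\varepsilon=1/10$. Then (8) follows from (6) with $s=L$, provided $fL^D$ is a small constant.

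In both cases $\rho=o(L)$, and $N\lambda^{m-\eta}\to0$ for small $\eta$. In case (a) the latter uses $mD>d$. So with probability tending to one no site within distance $\rho$ of the dish is $\lambda$-bad. Only such sites can be hot, so by Lemma 3(iii) and induction no site ever becomes $\lambda$-hot. The final firing set then has at most $|\Pi_\lambda\cap V|+CMN\rho^{-d}=O(Nf)$ sites. ∎

For straight dendrites in the plane with $\beta>1$, the critical fraction is of order $N^{-1/2}$. Eckmann *et al.* (2010) fitted this power in non-spatial simulations and attributed it to a cutoff in the degree. Here the diameter of the dish supplies the cutoff.

### D. Space-filling dendrites focus the activity

The following model satisfies (A1)–(A4) with $D=d$. For $0<B<m-1$ it violates the conclusion of Theorem 2.

**Theorem 4.** *Let $d\ge1$ and $m\ge2$. Let $S_x=Q(x,\xi_x)\setminus\{x\}$ with i.i.d. radii $\xi_x\ge r_0$, where $r_0^d\ge m$. Suppose that (A1) holds with $B>0$. Then there is a $\gamma>0$ such that $t_*\le Cf^{-m/d+\gamma}$.*

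*Proof.* We use the original dynamics. We have $\mathbb P(\xi_x\ge s)\ge cs^{-d}$ for $s\ge1$. For each power of two $s$, give each site an *$s$-mark* with probability $c_1s^{-d}$, all independently. If $c_1$ is small, the largest mark of a site is stochastically smaller than its radius. We may therefore assume that $s$-marked sites have $\xi_x\ge s$.

Call a cube *lit* if it contains $m$ firing neurons. In a lit cube of side $s$, all $s$-marked sites are on one step later.

Let $s'\le s$ be a power of two with $s'\ge r_0$, and cut the cube into subcubes of side $s'$. Independently, each contains $m$ sites with $s$-marks with probability of order $(s'/s)^{dm}$. So the probability $\pi(s,s')$ that some subcube does satisfies
$$c(s'/s)^\nu\le\pi(s,s')\le C(s'/s)^\nu,\qquad\nu=d(m-1).$$

Let $q=4^n$. We try to pass from a lit cube of side $s$ to a lit subcube of side $s/q$ in two steps, through one of the $n$ intermediate sides $s'=s/2,\dots,s/2^n$. For each $s'$, select the first subcube of side $s'$ with $m$ sites carrying $s$-marks, if there is one. Then look inside it for a subcube of side $s/q$ with $m$ sites carrying $s'$-marks.

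Given the $s$-marks, these $n$ attempts are independent, and for large $n$ their probabilities add up to at most $C2^{-n\nu}\le1$. So one of them succeeds with probability at least
$$\tfrac12\sum_{s'}\pi(s,s')\,\pi(s',s/q)\ge c\,n\,q^{-\nu}\ge2q^{-\nu},$$
once $n$ is fixed large enough. The gain comes from the free choice of the intermediate scale.

Fix a power of two $s_0\ge r_0$, and let $s=s_0q^j$ be the largest number of this form below $f^{-1/d}$. A cube of side $s$ is initially lit with probability at least $c$. Repeat the descent $j$ times, which uses fresh marks each time. Finally use the $s_0$-marks to produce a nucleus, at a constant cost.

The cube thus produces a nucleus by time $2j+1$ with probability at least $c\,2^js^{-\nu}\ge cs^{-\nu+\gamma'}$, where $\gamma'=1/(2n)$. Disjoint cubes are independent. With probability at least $1/2$, one of them within distance $Cs^{1+(\nu-\gamma')/d}=Cs^{m-\gamma'/d}$ of the origin succeeds. The theorem follows with $\gamma=\gamma'/d^2$. ∎

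### E. Summary of Results

For thin dendrites and $m>1+d/D$, the number $\beta=B/(m-1)$ selects the mechanism of ignition. If $\beta>1$, the culture grows at the mean-field rate, and a Leader fires at a time determined to leading order by its in-degree. A large dish then bursts at an $f$ far too small for the initial set to contain a nucleus. If $\beta<1$, the Leaders amplify the initial activity only by the factor $1/(1-\beta)$, and the exponents are those of nucleation and growth.

## IV. DISCUSSION

### A. How much depends on the exponent $-2$?

Consider straight dendrites in the plane, with $m\ge4$. If $\mathbb P(H\ge h)=o(1/h)$, then $B=0$ and $t_*=f^{-m/2+o(1)}$. If $h\,\mathbb P(H\ge h)\to\infty$, the dendrites can be shortened to give any finite $B$, so Theorem 1 yields $t_*=o(\log(1/f))$. Among power laws, only the exponent $-2$ can therefore give a burst time of order $\log(1/f)$.

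The exponent is not sufficient, since the amplitude matters as well. The values $m=15$ and $B=15.65$ used by Eckmann *et al.* (2010) give $\beta\approx1.12$. This is on the Leader side, but close to the transition.

### B. One-dimensional cultures

Eckmann *et al.* (2010) considered both dimension and size as reasons why linear cultures ignite in localized zones, and favored size. Our results identify a role for dimension. A long dendrite is thin in the plane, but it fills space on a line. In the first case, Lemma 3 shows that gradual concentration of activity gains nothing in the exponent. In the second, Theorem 4 shows that it gains a power of $f$ for every $B>0$. We have not determined the critical amplitude or the true exponent when $D=d$.

### C. Limits of the results

The theorems are asymptotic, with the quorum and the local wiring held fixed, and we have not estimated the constants at experimental sizes. The neurons sit on a lattice, are all excitatory, and never switch off. Assumption (A4) favors nucleation more than the dilute wiring of a real culture does. It is not needed for the growth law of Theorem 1(a), or for any of the upper bounds on activity. The critical case $B=m-1$ and small quorums $m\le1+d/D$ remain open.
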